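# Nonparametric Learning under $\ell_\infty$-Adversarial Attacks with Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labeled examples are needed to reach the smallest adversarial risk over all classifiers. The input is a Gaussian vector with $m$ arbitrarily correlated features of variance at most one, the label is arbitrary, and an adversary may change every feature by $\delta$. At fixed accuracy, existing techniques give bounds of the form $m^{O(1/\delta^2)}$. We show that $(\delta^{-1}\log m)^{\tilde O(1/\delta^2)}$ labeled examples suffice when the covariance is known, and that the exponent is optimal up to a logarithmic factor. The reason is a structure theorem: every $\ell_\infty$-Lipschitz function of a Gaussian vector is close to a low-degree polynomial whose coefficients have polylogarithmic $\ell_1$-norm. No condition on the correlations is needed. This settles, for Gaussian measures, a question of Austin on junta theorems for dependent coordinates. It also shows that the lasso on polynomial features, which does not use the covariance, attains a standard risk no larger than the best adversarial risk plus $\varepsilon$ from polylogarithmically many examples. For attacks in any other norm, the sample complexity is polynomial in the expected norm of the input.

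## I. Introduction

Accurate models can often be fooled by small, deliberately chosen changes to their inputs [1]. Training against such changes helps, but the resulting models generalize much worse than their non-robust counterparts [2]. How much data robustness requires has therefore become a basic question.

The literature suggests two opposite answers for $\ell_\infty$-attacks. According to the first, high dimension makes robustness expensive. It can cost a polynomial factor in samples [2] and can require exponentially large networks [3]. According to the second, an $\ell_\infty$-adversary forces sparsity, and sparsity makes high dimension cheap. For a linear classifier and a label $y\in\{\pm1\}$, Hölder's inequality gives
$$
\min_{\|\Delta x\|_\infty\le\delta} y\,\beta^{\mathsf T}(x+\Delta x)=y\,\beta^{\mathsf T}x-\delta\|\beta\|_1 . \tag{1}
$$
The adversary thus penalizes the $\ell_1$-norm [4], and linear classifiers of bounded $\ell_1$-norm can be learned robustly from a number of examples logarithmic in the number of features [5]. Adversarially trained networks also have sparse input gradients [6], [7].

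We ask whether the second answer survives when *no model class is assumed*. For independent features, Austin [8] proved that an $\ell_\infty$-Lipschitz function is close to a junta, that is, a function of a bounded number of features. He asked which other natural measures admit such a theorem [8, Sec. 5]. For correlated Gaussian features, the available route is to whiten the input and use Euclidean methods [9]–[12]. It leads to polynomials of degree about $1/\delta^2$ in all $m$ variables, and hence to $m^{O(1/\delta^2)}$ examples. We know of no earlier bound that is subpolynomial in $m$ for general covariances.

We show that $m$ can be replaced by $\log m$ for every covariance. Correlations do have a price, since the logarithm must be raised to a power of about $1/\delta^2$.

### Contributions

1. In Section III, we reduce the *optimal adversarial risk* to an optimization over Lipschitz functions, with no loss in the attack radius.
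2. In Section IV, we prove that *Lipschitz functions of correlated Gaussian features are sparse*.
   - a) Up to a mean squared error $9/k$, a centered function that is 1-Lipschitz in the $\ell_\infty$-norm is a polynomial of degree $k$. The $\ell_1$-norm of its coefficients and its number of variables are at most $(k\log 2m)^{O(k\log k)}$.
   - b) Order $\log m$ variables can be necessary, so the dimension-free form of Austin's theorem fails.
3. In Section V, we determine the *sample complexity* up to a logarithmic factor in the exponent. Fix an excess risk $\varepsilon\le0.1$ and let $(\log m)^{-1/4}\le\delta\le c$. In the worst case over covariances, the required number $n$ of labeled examples satisfies
$$
(\log m)^{c/\delta^2}\;\le\; n\;\le\;(\log m)^{C_\varepsilon\,\delta^{-2}\log(1/\delta)} . \tag{2}
$$
4. In Section VI, we show that the *lasso* on polynomial features competes, in standard risk, with the adversarial risk of every bounded predictor. It is a convex program of size polynomial in $m$, and it does not use the covariance.

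## II. Problem formulation

The training data are $n$ independent copies of a pair $(x,y)$. The input $x\in\mathbb R^m$ has distribution $\mathcal N(0,\Sigma)$ with $\Sigma\ne0$. The conditional distribution of $y\in\{\pm1\}$ given $x$ is arbitrary.

Fix a norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. The *risk* and the *adversarial risk* of a Borel classifier $f$ are
$$
R(f)=\mathbb P\big(f(x)\ne y\big),\qquad
R^{\rm adv}(f)=\mathbb P\big(f(x+\Delta x)\neq y\text{ for some }\|\Delta x\|\le\delta\big).
$$
The second event is analytic and hence universally measurable. Our benchmark is $R^\star=\inf_fR^{\rm adv}(f)$, where the infimum runs over all Borel classifiers.

We write $x=Az$, where $z\sim\gamma=\mathcal N(0,I_r)$ and $A\in\mathbb R^{m\times r}$ has full column rank and rows $a_1,\dots,a_m$. Let
$$
\|v\|_A=\|Av\|,\qquad D=\{A^{\mathsf T}\beta:\|\beta\|_*\le1\},\qquad w=\mathbb E\|x\|.
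$$
We choose the units so that $\delta\le1$ and
$$
\beta^{\mathsf T}\Sigma\beta\le1\quad\text{whenever }\|\beta\|_*\le1. \tag{3}
$$
Thus $D$ lies in the Euclidean unit ball. For the $\ell_\infty$-norm, (3) says that $\Sigma_{ii}\le1$ for all $i$. In that case $D=\operatorname{absconv}\{a_1,\dots,a_m\}$, where $\operatorname{absconv}(U)$ is the convex hull of $U\cup-U$.

The symbol $\|\cdot\|_2$ denotes the Euclidean norm of the entries of a vector, matrix or tensor. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## III. Adversarial risk and Lipschitz functions

The inner maximization has no closed form for a general classifier, but Lipschitz functions can replace it. Let $0<\nu\le1$. We call a pair of functions $g_+,g_-:\mathbb R^r\to[0,1]$ *admissible* if

- both are $(\nu\delta)^{-1}$-Lipschitz with respect to $\|\cdot\|_A$, and
- $\|z-z'\|_A>2\delta$ whenever $g_+(z)>0$ and $g_-(z')>0$.

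The associated classifier $f_g$ predicts $+1$ at $x$ exactly when $\|x-Az\|\le\delta$ for some $z$ with $g_+(z)>0$.

**Lemma 1.** *Every admissible pair satisfies $R^{\rm adv}(f_g)\le1-\mathbb E\,g_y(z)$. Moreover,*
$$
\inf_{g\ \rm admissible}\big(1-\mathbb E\,g_y(z)\big)\le R^\star+5\nu. \tag{4}
$$

The difficulty lies in (4). An optimal classifier may leave no room for a Lipschitz transition, and in high dimension a thin shell can carry most of the mass. The next proposition shows that room can always be made. We call two sets *$a$-separated* if $\|z-z'\|_A>a$ for every $z$ in the first and every $z'$ in the second.

**Proposition 2.** *Let $S_+,S_-\subset\mathbb R^r$ be compact and $a$-separated, with $a>0$. There are compact, $(1+\nu)a$-separated sets $S'_\pm\subset S_\pm$ with*
$$\gamma(S_+\setminus S_+')+\gamma(S_-\setminus S_-')\le5\nu .$$

The proof is in the Appendix. It combines the optimal transport view of adversarial risk [13], [14] with McCann's displacement interpolation [15].

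*Proof of Lemma 1.* If $g_y(z)>0$, then $f_g$ equals $y$ on the whole ball of radius $\delta$ around $Az$. For $y=+1$ this is the definition of $f_g$, and for $y=-1$ it follows from the separation condition. This gives the first claim.

Now take any classifier $f$. Let $G_\pm$ be the set of points $z$ such that $f=\pm1$ on the whole ball around $Az$, so that $\mathbb P(z\in G_y)=1-R^{\rm adv}(f)$. These sets are $2\delta$-separated, since otherwise a midpoint would receive both labels. By inner regularity, we may pass to compact subsets at an arbitrarily small loss of probability.

Proposition 2 then gives $2\delta(1+\nu)$-separated sets $S'_\pm$ at a further loss of at most $5\nu$. Define
$$
g_\pm(z)=\max\Big\{0,\;1-\frac{\operatorname{dist}_A(z,S'_\pm)}{\nu\delta}\Big\},
$$
with $g_\pm=0$ if $S'_\pm$ is empty. This pair is admissible, and $\mathbb E\,g_y(z)\ge\mathbb P(z\in S'_y)$. Taking the infimum over $f$ proves (4). ∎

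## IV. Sparsity of Lipschitz functions

Let $\mathcal G$ be the class of functions on $\mathbb R^r$ that are 1-Lipschitz with respect to $\|\cdot\|_A$. In this section we bound its complexity in terms of the complexity of $D$, which describes its linear members.

### A. Motivating example: a hidden Euclidean space

Let $m\ge5$ and $r=\lfloor\log_5m\rfloor$. The unit sphere of $\mathbb R^r$ has a $\frac12$-net with at most $5^r$ points [16]. Choose unit vectors $a_1,\dots,a_m$ that include such a net. Every feature then has variance one, and
$$
\tfrac12\|v\|_2\le\|Av\|_\infty\le\|v\|_2 . \tag{5}
$$
In particular, $g(z)=\|z\|_2/2$ belongs to $\mathcal G$ for the $\ell_\infty$-norm.

A function of $s$ features depends only on $Pz$, for an orthogonal projector $P$ of rank at most $s$. The Gaussian Poincaré inequality and Jensen's inequality give
$$\operatorname{Var}\big(\mathbb E[\,\|z\|_2\mid Pz]\big)\le\mathbb E\frac{\|Pz\|_2^2}{\|z\|_2^2}\le \frac sr.$$
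We also have $\operatorname{Cov}(\|z\|_2,\|z\|_2^2)=\mathbb E\|z\|_2\ge\sqrt{2r/\pi}$ and $\operatorname{Var}(\|z\|_2^2)=2r$. By Cauchy–Schwarz, $\operatorname{Var}(\|z\|_2)\ge1/\pi$. Every function of $s$ features therefore approximates $g$ with mean squared error at least $\frac14(\frac1\pi-\frac sr)$.

So order $\log m$ features are needed to reach a small constant error. We will see that a power of $\log m$ is always enough.

### B. Preliminaries

We use two properties of $\mathcal G$. First, $\|\cdot\|_A$ is the support function of $D$, so $\nabla g\in D$ almost everywhere for every $g\in\mathcal G$. Second,
$$
g\in\mathcal G,\ s>0,\ v\in\mathbb R^r\quad\Longrightarrow\quad s^{-1}g(s\,\cdot+v)\in\mathcal G. \tag{6}
$$

We also need standard facts about Hermite expansions [17]. Let $\varphi$ be the density of $\gamma$. Define the symmetric tensors
$$
H_j(z)=\frac{(-1)^j}{\sqrt{j!}}\frac{\nabla^j\varphi(z)}{\varphi(z)},\qquad \hat g_j=\mathbb E[g(z)H_j(z)].
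$$
Then $g=\sum_{j\ge0}\langle\hat g_j,H_j\rangle$ is an orthogonal expansion in $L^2(\gamma)$. For every tensor $T$ of order $j$ and every $g\in\mathcal G$,
$$
\|\langle T,H_j\rangle\|_{L^2}\le\|T\|_2,\qquad\sum_{j\ge1}j\|\hat g_j\|_2^2=\mathbb E\|\nabla g\|_2^2\le1. \tag{7}
$$

Let $z',z''$ be independent standard Gaussian vectors, and let $s^2+t^2=1$ and $j=a+b$. Then
$$
\mathbb E\big[g(sz'+tz'')\,H_a(z')\otimes H_b(z'')\big]=s^at^b\binom ja^{1/2}\hat g_j . \tag{8}
$$
For a polynomial $g$, integration by parts shows that both sides equal $s^at^b\,\mathbb E[\nabla^jg]/\sqrt{a!\,b!}$. The general case follows by density.

Finally, hypercontractivity states that $\|q\|_{L^h}\le(h-1)^{b/2}\|q\|_{L^2}$ for $h\ge2$ and every polynomial $q$ of degree at most $b$. For $N$ such polynomials, bounding the maximum by the $\ell_h$-norm gives
$$
\mathbb E\max_{i\le N}|q_i(z)|\le N^{1/h}h^{b/2}\max_{i\le N}\|q_i\|_{L^2}. \tag{9}
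$$

### C. Approximation with a small $\ell_1$-norm

For $U\subset\mathbb R^r$, write $U^{\otimes j}=\{u_1\otimes\dots\otimes u_j:u_i\in U\}$. For an integer $k\ge2$, let
$$\eta_k=k^{-1}(3\sqrt k)^{-\lceil\log_2k\rceil}.$$

**Theorem 3.** *Let $U$ be a finite subset of the Euclidean unit ball such that every point of $D$ is within Euclidean distance $\eta_k$ of $\operatorname{absconv}(U)$. Let $h\ge\max\{2,\log|U|\}$ and*
$$
\mathcal A=\{\langle u,H_j\rangle:1\le j\le k,\ u\in U^{\otimes j}\}.
$$
*There is a number $B\le(kh)^{Ck\log k}$, depending only on $k$ and $h$, such that for every $g\in\mathcal G$ some $p\in B\cdot\operatorname{absconv}(\mathcal A)$ satisfies*
$$\|g-\mathbb Eg-p\|_{L^2}\le\sqrt{2/k}.$$

The vectors in $U$ may be arbitrarily correlated. The proof is an induction that halves the degree and exchanges a maximum with an expectation through (9). This scheme comes from work on Boolean functions by Bourgain and Kalai [18] and Kelman et al. [19]. Their arguments count coefficients in an orthonormal basis, which is not available here. Lemma 5 takes the place of that counting.

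We say that *level $j$ is $(B,\tau)$-sparse* if, for every $g\in\mathcal G$, the tensor $\hat g_j$ is within distance $\tau$ of $B\cdot\operatorname{absconv}(U^{\otimes j})$. The first lemma shows that sparsity at level $a$ controls $a$ of the indices at any higher level.

**Lemma 4.** *Let $j=a+b$ with $a,b\ge1$, and suppose that level $a$ is $(B,\tau)$-sparse. For every $g\in\mathcal G$, we can write*
$$
\hat g_j=\sum_{u\in U^{\otimes a}}u\otimes v_u+E,\qquad\sum_u\|v_u\|_2\le\sqrt j\,e^ah^{b/2}B,\qquad\|E\|_2\le\sqrt j\,\tau .
$$

*Proof.* Take $s=\sqrt{a/j}$ and $t=\sqrt{b/j}$. For fixed $z''$, let $\Phi(z'')$ be the level-$a$ Hermite tensor of the function $z'\mapsto s^{-1}g(sz'+tz'')$. By (6), this function belongs to $\mathcal G$. Hence $\Phi(z'')$ is within $\tau$ of $B\cdot\operatorname{absconv}(U^{\otimes a})$ for every $z''$.

By (8),
$$
\hat g_j=\kappa\,\mathbb E[\Phi(z'')\otimes H_b(z'')],\qquad\kappa^2=\frac{s^2}{\binom jas^{2a}t^{2b}} .
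$$
The denominator is the largest probability of the binomial distribution with parameters $j$ and $a/j$, so it is at least $1/(j+1)$. Since $s^2\le(j-1)/j$, we get $\kappa\le\sqrt j$.

Let $Y$ be any tensor of order $j$, viewed as an $r^a\times r^b$ matrix. Hölder's inequality gives
$$
\begin{aligned}
\langle\hat g_j,Y\rangle&=\kappa\,\mathbb E\langle\Phi(z''),YH_b(z'')\rangle\\
&\le\sqrt j\,\Big(B\,\mathbb E\max_{u\in U^{\otimes a}}\big|\langle Y^{\mathsf T}u,H_b(z'')\rangle\big|+\tau\,\mathbb E\|YH_b(z'')\|_2\Big).
\end{aligned}
$$
The maximum runs over at most $e^{ah}$ polynomials of degree at most $b$. By (7) and (9),
$$
\langle\hat g_j,Y\rangle\le\sqrt j\,e^ah^{b/2}B\max_{u\in U^{\otimes a}}\|Y^{\mathsf T}u\|_2+\sqrt j\,\tau\|Y\|_2 .
$$
As a function of $Y$, the right-hand side is the support function of the compact convex set of tensors that have the claimed form. Since the inequality holds for every $Y$, the tensor $\hat g_j$ belongs to that set. ∎

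The second lemma combines control of the rows of a matrix with control of its columns. Its proof applies ridge regression on both sides, which avoids any assumption on conditioning.

**Lemma 5.** *Let $U_1,U_2$ be finite sets of vectors, let $M_1,M_2,\eta>0$, and let $T$ be a matrix with $\|T\|_2\le1$. Suppose that*
$$
T=\sum_{u\in U_1}uv_u^{\mathsf T}+E_1=\sum_{u'\in U_2}v'_{u'}u'^{\mathsf T}+E_2,\qquad\sum_u\|v_u\|_2\le M_1,\quad\sum_{u'}\|v'_{u'}\|_2\le M_2 .
$$
*Then $T$ is within distance $\|E_1\|_2+\|E_2\|_2+\eta$ of*
$$\frac{M_1M_2}{4\eta^2}\cdot\operatorname{absconv}\{uu'^{\mathsf T}:u\in U_1,\ u'\in U_2\}.$$

*Proof.* Let $\pi_u=\|v_u\|_2/M_1$, so that $\sum_u\pi_u\le1$. Let $X_1$ have columns $\sqrt{\pi_u}\,u$. Let $Y_1$ have rows $v_u^{\mathsf T}/\sqrt{\pi_u}$, with a zero row when $\pi_u=0$. Then $T=X_1Y_1+E_1$ and $\|Y_1\|_2\le M_1$. Define
$$
\lambda_1=(\eta/M_1)^2,\qquad W_1=X_1^{\mathsf T}(X_1X_1^{\mathsf T}+\lambda_1I)^{-1},\qquad Q_1=X_1W_1 .
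$$
The matrix $Q_1$ is symmetric with eigenvalues in $[0,1]$. The inequality $s/(s^2+\lambda_1)\le1/(2\sqrt{\lambda_1})$, applied to the singular values of $X_1$, gives $\|W_1\|_{\rm op}\le M_1/(2\eta)$. Since $(I-Q_1)X_1=\lambda_1W_1^{\mathsf T}$,
$$
\|(I-Q_1)T\|_2\le\lambda_1\|W_1\|_{\rm op}\|Y_1\|_2+\|E_1\|_2\le\tfrac\eta2+\|E_1\|_2 .
$$
Define $\pi'_{u'},X_2,W_2,Q_2$ in the same way from $T^{\mathsf T}$ and the second decomposition. Then $\|T(I-Q_2)\|_2\le\frac\eta2+\|E_2\|_2$. The identity
$$T-Q_1TQ_2=(I-Q_1)T+Q_1T(I-Q_2)$$
shows that $Q_1TQ_2$ is within the stated distance of $T$.

Let $Z=W_1TW_2^{\mathsf T}$, so that $\|Z\|_2\le M_1M_2/(4\eta^2)$. We have
$$
Q_1TQ_2=X_1ZX_2^{\mathsf T}=\sum_{u,u'}\sqrt{\pi_u\pi'_{u'}}\,Z_{uu'}\,uu'^{\mathsf T}.
$$
By Cauchy–Schwarz, the absolute values of these coefficients sum to at most $\|Z\|_2$. ∎

The two lemmas together give the induction step.

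*Proof of Theorem 3.* Write $\eta=\eta_k$ and $l_j=\lceil\log_2j\rceil$. We claim that each level $1\le j\le k$ is $(B_j,\tau_j)$-sparse, where
$$
B_j=(k/\eta^2)^{j-1}(e\sqrt h)^{jl_j},\qquad\tau_j=(3\sqrt k)^{l_j}\eta .
$$
For $j=1$, this holds because $\hat g_1=\mathbb E\nabla g\in D$.

For $j\ge2$, let $a=\lceil j/2\rceil$ and $b=\lfloor j/2\rfloor$, so that $l_a,l_b\le l_j-1$. Apply Lemma 4 to $(a,b)$ and to $(b,a)$. Since $\hat g_j$ is symmetric, we obtain both decompositions in Lemma 5, with
$$
M_1=\sqrt k\,e^ah^{b/2}B_a,\quad M_2=\sqrt k\,e^bh^{a/2}B_b,\quad\|E_1\|_2\le\sqrt k\,\tau_a,\quad\|E_2\|_2\le\sqrt k\,\tau_b .
$$
Also $\|\hat g_j\|_2\le1$ by (7). The claim follows from Lemma 5, because
$$
\frac{M_1M_2}{4\eta^2}\le\frac k{\eta^2}(e\sqrt h)^jB_aB_b\le B_j,\qquad\sqrt k(\tau_a+\tau_b)+\eta\le\tau_j .
$$

The choice of $\eta_k$ ensures that $\tau_j\le1/k$. Pick $P_j\in B_j\cdot\operatorname{absconv}(U^{\otimes j})$ within $1/k$ of $\hat g_j$, and set $p=\sum_{j=1}^k\langle P_j,H_j\rangle$. By (7),
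$$
\|g-\mathbb Eg-p\|_{L^2}^2\le\frac k{k^2}+\sum_{j>k}\|\hat g_j\|_2^2\le\frac2k .
$$
Take $B=kB_k$. Since $\log(1/\eta_k)\le C\log^2k$, we have $\log B\le Ck\log k\,\log(kh)$. ∎

### D. Covering numbers and juntas

**Proposition 6.** *In the setting of Theorem 3, every function $g-\mathbb Eg$ with $g\in\mathcal G$ is within $L^2$-distance $3/\sqrt k$ of $B$ times an average of $N=\lceil kB^2\rceil$ elements of $\pm\mathcal A$. The logarithm of the number of such averages is at most $(kh)^{Ck\log k}$.*

*Proof.* We use Maurey's sampling argument [16]. The polynomial $p/B$ is the mean of a random element of $\pm\mathcal A$, and these elements have $L^2$-norm at most one by (7). Hence $B$ times an average of $N$ independent copies has mean squared distance at most $B^2/N\le1/k$ from $p$. There are at most $(2ke^{kh})^N$ averages. ∎

For the $\ell_\infty$-norm, the approximation can be written in the original features.

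**Proposition 7.** *Let $\Sigma_{ii}\le1$ for all $i$, let $k\ge2$, and let $h=\max\{2,\log m\}$. If $F:\mathbb R^m\to\mathbb R$ is 1-Lipschitz in the $\ell_\infty$-norm, there is a polynomial $p$ of degree at most $k$ with*
$$
\mathbb E\big(F(x)-\mathbb EF-p(x)\big)^2\le9/k .
$$
*Both the $\ell_1$-norm of its coefficients and the number of features on which it depends are at most $(kh)^{Ck\log k}$.*

*Proof.* Apply Proposition 6 to $g(z)=F(Az)$ with $U=\{a_1,\dots,a_m\}$. Wick's formula [17, Ch. 3] states that
$$
\sqrt{j!}\,\langle a_{i_1}\otimes\dots\otimes a_{i_j},H_j(z)\rangle=\sum_M(-1)^{|M|}\prod_{\{s,t\}\in M}\Sigma_{i_si_t}\prod_{s\text{ unmatched}}x_{i_s},
$$
where $M$ runs over the partial matchings of $\{1,\dots,j\}$. There are at most $j!$ of these, and $|\Sigma_{ii'}|\le1$. Each element of $\mathcal A$ is thus a polynomial in at most $k$ features, with coefficients of $\ell_1$-norm at most $k^k$. ∎

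## V. Sample complexity of the optimal adversarial risk

### A. Upper bound

**Theorem 8.** *Let $0<\varepsilon\le\frac12$, $0<\rho<1$ and $K=\delta^{-2}\varepsilon^{-4}$. There is a learning rule, depending on $\Sigma$, the norm, $\delta$ and $\varepsilon$, with the following property. For every conditional distribution of the label, its output satisfies $R^{\rm adv}(\hat f)\le R^\star+\varepsilon$ with probability at least $1-\rho$, provided that*
$$
n\ge\Lambda^{CK\log K}\log(2/\rho).
$$
*For the $\ell_\infty$-norm, one can take $\Lambda=K\log(2m)$. For an arbitrary norm, one can take $\Lambda=K^{\log K}(1+w)$.*

*Proof.* Let $\nu=\varepsilon/20$ and $k=\lceil1920^2K\rceil$, so that $3/(\nu\delta\sqrt k)\le\varepsilon/32$. Let $U$ and $h$ be as in Theorem 3.

Consider the $[0,1]$-valued functions with Lipschitz constant $(\nu\delta)^{-1}$. Round their means to a grid of step $\varepsilon/32$, and apply Proposition 6 after rescaling. This divides them into cells of $L^2$-diameter at most $\varepsilon/8$. The logarithm of the number of cells is at most $(kh)^{Ck\log k}$.

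From every pair of cells that contains an admissible pair, select one admissible pair. Call the resulting finite family $\mathcal H$. It does not depend on the distribution of the label. Replacing an admissible pair by its representative changes $\mathbb E\,g_y(z)$ by at most $\varepsilon/4$. Therefore, by (4),
$$
\min_{g\in\mathcal H}\big(1-\mathbb E\,g_y(z)\big)\le R^\star+\varepsilon/2 .
$$

The rule recovers $z_i$ from $x_i$, selects $\hat g\in\mathcal H$ maximizing $\frac1n\sum_ig_{y_i}(z_i)$, and returns $f_{\hat g}$. Suppose that $n\ge8\varepsilon^{-2}\log(2|\mathcal H|/\rho)$. By Hoeffding's inequality, with probability at least $1-\rho$ all these averages are within $\varepsilon/4$ of their means. On this event, Lemma 1 gives $R^{\rm adv}(f_{\hat g})\le R^\star+\varepsilon$. The theorem thus holds with $\Lambda=Kh$.

For the $\ell_\infty$-norm, take $U=\{a_1,\dots,a_m\}$ and $h=\max\{2,\log m\}$. For a general norm, note that $w=\mathbb E\max_{v\in D}v^{\mathsf T}z$. By Sudakov's inequality [16], $D$ has an $\eta_k$-net $U\subset D$ with $\log|U|\le Cw^2/\eta_k^2$. We may then take $h\le K^{C\log K}(1+w)^2$. ∎

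### B. Lower bound

The example of Section IV-A shows that the power of $\log m$ is needed, even for a learner that is judged only by its standard risk.

**Theorem 9.** *Consider $\ell_\infty$-attacks with $\delta\le c$ and $\delta^2\log m\ge1$. There is a covariance $\Sigma$ with unit diagonal for which the following holds. For every learning rule that uses $n\le(\delta^2\log m)^{c/\delta^2}$ examples, some conditional distribution of the label satisfies*
$$
\mathbb E\,R^{\rm adv}(\hat f)\ge\mathbb E\,R(\hat f)\ge R^\star+0.3 .
$$

The labels will be the signs of a random polynomial. Its unpredictability follows from a classical rank argument for Gaussian processes [20].

*Proof.* Use the matrix $A$ in (5), and let $k=\lfloor(25600\,\delta)^{-2}\rfloor$. For $c$ small enough, the assumptions give $k\ge1$, $r\ge80$ and $n\le(r/k)^k/625$.

Let $G$ be a tensor of order $k$ with independent standard Gaussian entries. Write $\theta=z/\|z\|_2$, and set
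$$
\Gamma(z)=\langle G,\theta^{\otimes k}\rangle,\qquad y=\operatorname{sign}\Gamma(z).
$$

*The optimal adversarial risk is small.* Let $S_\pm$ be the set of $z$ with $\|z\|_2>2\delta$ such that $\pm\Gamma>0$ on the closed Euclidean ball of radius $2\delta$ around $z$. By (5), these sets are $2\delta$-separated. The classifier that predicts $+1$ within distance $\delta$ of a point of $AS_+$ shows that $R^\star\le1-\gamma(S_+\cup S_-)$.

By Chebyshev's inequality, $\|z\|_2\ge\sqrt r/2$ except with probability $4/r\le1/20$. Fix such a $z$. Every $z'$ in its ball satisfies $\|\theta'-\theta\|_2\le8\delta/\sqrt r$. For any two points,
$$
\mathbb E_G\big(\Gamma(z')-\Gamma(z'')\big)^2=2\big(1-\langle\theta',\theta''\rangle^k\big)\le k\|\theta'-\theta''\|_2^2 .
$$
Compare $\Gamma$ with the process $\sqrt k\,\langle\xi,\theta'\rangle$, where $\xi\sim\gamma$. The Sudakov–Fernique inequality [16], applied to $\Gamma$ and $-\Gamma$, gives
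$$
\mathbb E_G\sup_{\|z'-z\|_2\le2\delta}|\Gamma(z')-\Gamma(z)|\le16\,\delta\sqrt k\le\tfrac1{1600}.
$$
The supremum exceeds $1/40$ with probability at most $1/40$. Also, $|\Gamma(z)|\le1/40$ with probability at most $1/40$. Hence $\mathbb E_G[1-\gamma(S_+\cup S_-)]\le0.1$.

*The risk of the learner is large.* Condition on the training inputs, and let $P$ be the orthogonal projector onto the span of the tensors $\theta_i^{\otimes k}$. The training labels depend on $G$ only through $PG$. Given $PG$, the best prediction at a new point $z$ is the sign of $\langle PG,\theta^{\otimes k}\rangle$. It errs with probability
$$\frac{\arccos\alpha}{\pi}\ge\frac{1-\alpha}2,\qquad\text{where }\alpha=\|P\theta^{\otimes k}\|_2.$$

Let $M$ be the second moment matrix of $\theta^{\otimes k}$. For an independent copy $\theta'$ of $\theta$,
$$
\|M\|_2^2=\mathbb E\langle\theta,\theta'\rangle^{2k}=\frac{1\cdot3\cdots(2k-1)}{r(r+2)\cdots(r+2k-2)}\le\Big(\frac kr\Big)^k .
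$$
Thus $\mathbb E_z\alpha^2=\operatorname{tr}(PM)\le\sqrt n\,\|M\|_2\le1/25$. The expected risk of the learner, averaged over $G$, is therefore at least $0.4$. Combining the two estimates, some value of $G$ gives a gap of at least $0.3$. ∎

A rule with excess adversarial risk at most $0.1$ with probability $0.9$ has expected excess risk at most $0.2$. Theorems 8 and 9 therefore give (2) at confidence $0.9$.

### C. Other adversaries

In the example above, $w\le\sqrt r$. So the exponent of $w$ in Theorem 8 is also optimal in the worst case over norms, up to the factor $\log(1/\delta)$.

For particular norms, a direct choice of $U$ improves on Sudakov's inequality. Let $\Sigma=I_m$ and consider $\ell_p$-attacks with a fixed $p>2$. Then $D$ is the unit ball of $\ell_q$, where $q<2$ is the conjugate exponent. Deleting the entries smaller than $t$ in absolute value from a vector of $D$ leaves at most $t^{-q}$ entries, and moves the vector by at most $t^{1-q/2}$. A net of sparse vectors thus gives $h=O(\log m)$ for fixed $p$, $\delta$ and $\varepsilon$. The sample complexity is again polylogarithmic in $m$.

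## VI. Unknown covariance and the lasso

The rule in Theorem 8 uses $\Sigma$ and searches over a large family. Both can be avoided when the output is evaluated by its standard risk.

In this section the attack norm is $\ell_\infty$ and the label may be real-valued. Let $\ell(t,y)\ge0$ be convex and 1-Lipschitz in $t$, with $\mathbb E\,\ell(0,y)<\infty$. Define
$$
L(f)=\mathbb E\,\ell(f(x),y),\qquad L^{\rm adv}(f)=\mathbb E\sup_{\|\Delta x\|_\infty\le\delta}\ell(f(x+\Delta x),y).
$$
Let $\phi(x)$ list the monomials of degree at most $k$. We apply the constrained lasso [21] to these features:
$$
\hat\beta\in\arg\min_{\|\beta\|_1\le B}\ \frac1n\sum_{i=1}^n\ell\big(\beta^{\mathsf T}\phi(x_i),y_i\big). \tag{10}
$$
This is a convex program with at most $(m+1)^k$ variables.

**Theorem 10.** *Let $0<\varepsilon\le1$, $k=\lceil36/(\delta\varepsilon)^2\rceil$ and $h=\max\{2,\log m\}$. There is a choice of $B$, depending only on $m$, $\delta$ and $\varepsilon$, for which the following holds. If $\Sigma_{ii}\le1$ for all $i$ and $n\ge(kh)^{Ck\log k}$, then*
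$$
\mathbb E\,L(\hat\beta^{\mathsf T}\phi)\le\inf_fL^{\rm adv}(f)+\varepsilon,
$$
*where the infimum runs over all Borel functions $f:\mathbb R^m\to[-1,1]$.*

*Proof.* Fix $f$. Let $f^-(x)$ and $f^+(x)$ be its infimum and supremum over the ball of radius $\delta$ around $x$. Define
$$
F(x)=\sup_{x'}\big\{f^-(x')-\|x-x'\|_\infty/\delta\big\}. \tag{11}
$$
This function is $\delta^{-1}$-Lipschitz and satisfies $F\ge f^-$. It also satisfies $F\le f^+$. Indeed, if $\|x-x'\|_\infty\le2\delta$, the two balls meet and $f^-(x')\le f^+(x)$. Otherwise, the term in braces is at most $-1$. Convexity and continuity of the loss now give $L(F)\le L^{\rm adv}(f)$.

Apply Proposition 7 to $\delta F$, and note that $|\mathbb EF|\le1$. We obtain a vector $\beta$ with
$$\|F-\beta^{\mathsf T}\phi\|_{L^2}\le\frac3{\delta\sqrt k}\le\frac\varepsilon2,\qquad\|\beta\|_1\le B:=1+\delta^{-1}(kh)^{C_0k\log k},$$
where $C_0$ is the constant in that proposition.

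Let $s_1,\dots,s_n$ be independent random signs. Symmetrization and contraction [22, Ch. 26] give
$$
\mathbb E\,L(\hat\beta^{\mathsf T}\phi)-L(\beta^{\mathsf T}\phi)\le2B\,\mathbb E\Big\|\frac1n\sum_is_i\phi(x_i)\Big\|_\infty .
$$
By Hölder's inequality, each monomial has $L^h$-norm at most $(kh)^{k/2}$. By the inequalities of Khintchine and Minkowski, each entry of the average then has $L^h$-norm at most $\sqrt{h/n}\,(kh)^{k/2}$. There are at most $e^{2kh}$ entries. Bounding their maximum by their $\ell_h$-norm shows that the right-hand side is at most
$$2Be^{2k}(kh)^{k/2}\sqrt{h/n}.$$
Since $\delta^{-1},\varepsilon^{-1}\le\sqrt k$, this is at most $\varepsilon/2$ when $C$ is large enough. ∎

For classification, take $\ell(t,y)=|t-y|/2$ and threshold the fitted polynomial at a uniformly random point of $[-1,1]$, as in [23]. The expected risk is then at most $R^\star+\varepsilon$. Theorem 9 bounds exactly this quantity from below, so the exponent for the lasso is also optimal in $\delta$ up to a logarithmic factor.

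## VII. Discussion

### A. Related work

*a) Sample complexity of robust learning.* Classes of finite VC dimension are robustly learnable [24], even at the non-robust rates [25]. These results compare the learner with the best member of a given class, whereas our benchmark ranges over all classifiers. The polynomial gap of Schmidt et al. [2] occurs when the attack radius is polynomially small relative to the standard deviation of a feature, so it is consistent with (2). Tolerant robust learning [26] lets the learner face a smaller radius than the benchmark. Proposition 2 makes this relaxation unnecessary here.

*b) Learning under Gaussian inputs.* Low-degree Hermite approximation underlies the algorithms of Klivans, O'Donnell and Servedio [9]. Bizeul and Klartag [10] study the entropy and learnability of Euclidean Lipschitz functions, with two-sided entropy estimates in the Gaussian case. Lange, Marcussen and Vasilyan give algorithms that return robust classifiers [11] and Lipschitz functions [12]. Their robust risk guarantee in [11] takes time $m^{\tilde O(1/\delta^2)}$. In the Euclidean setting a power of $m$ is unavoidable, as the proof of Theorem 9 with $A=I_m$ also shows.

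*c) Junta theorems.* Austin's theorem [8] is a counterpart of Friedgut's theorem [27] for product measures, including the standard Gaussian. Proposition 7 and Section IV-A show that, for general Gaussian measures, the worst-case number of features lies between order $\log m$ and a power of $\log m$. Dimension-free junta theorems are known for norms [28], [29]. Their error is proportional to the mean of the norm, which can be of order $\sqrt{\log m}$ here. We need a constant error and we allow nonconvex functions. Eskenazis and Ivanisvili [30] learn bounded low-degree functions on the Boolean cube from logarithmically many examples, using a Bohnenblust–Hille inequality. Lemma 5 plays the role of its bilinear case, Littlewood's $4/3$ inequality, for correlated vectors. The Gaussian width of a set of gradients was used as a complexity measure by Eldan [31] in the study of large deviations.

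### B. Connections to neural networks

Chalasani et al. [6] explain the sparse attributions of adversarially trained one-layer models. Lunk et al. [7] treat two-layer networks as the attack radius tends to zero. For Gaussian inputs, Proposition 7 gives a related statement for every architecture at a fixed radius.

Suppose that a classifier $f$ is constant on the $\ell_\infty$-ball of radius $\delta$ around $x$ with probability $1-\alpha$. The function $F$ in (11) equals $f$ at all such points. By Proposition 7 and Chebyshev's inequality, $f$ agrees with the sign of a polynomial in $(kh)^{Ck\log k}$ features with probability at least $1-\alpha-9/(k\delta^2)$. A single set of polylogarithmically many features thus determines most of its predictions.

### C. Limitations

Theorem 8 returns a robust classifier, but its rule uses the covariance and is not computationally efficient. Theorem 10 has neither drawback, but it controls only the standard risk of its output. We do not obtain all three properties at once.

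The exponents in (2) differ by a factor $\log(1/\delta)$. We have not optimized the dependence on $\varepsilon$ or the constants, so the results describe growth rates and do not give practical sample sizes.

Some assumption on the inputs is necessary. If $x$ is uniform on $\{\pm1\}^m$ and $\delta<1$, every labeling is perfectly robust, and exponentially many examples are needed.

## VIII. Conclusion

For linear classifiers, robustness to $\ell_\infty$-attacks is tied to a small $\ell_1$-norm through (1). We have shown that, for Gaussian inputs with any covariance, this link extends to all predictors once the features are replaced by low-degree monomials. As a result, the optimal adversarial risk can be reached with $(\delta^{-1}\log m)^{\tilde O(1/\delta^2)}$ labeled examples at fixed accuracy. The power of the logarithm is necessary, because $m$ correlated features can encode a Euclidean space of dimension proportional to $\log m$.

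## Appendix: Proof of Proposition 2

We use three classical results.

**(i) Strassen's theorem** [32, Thm. 1.27]. For a compact set $E\subset\mathbb R^r\times\mathbb R^r$,
$$
\max_\pi\pi(E)=\inf_{F\text{ closed}}\big\{\gamma(F^c)+\gamma(E[F])\big\}.
$$
Here $\pi$ runs over couplings of $\gamma$ with itself, and $E[F]=\{z':(z,z')\in E\text{ for some }z\in F\}$.

**(ii) Optimal maps** [33]. Let $\mu_\pm$ be measures of equal finite mass on compact sets $S_\pm$, with $\mu_+$ absolutely continuous. Let $\psi$ be smooth, with $\nabla^2\psi\succeq I$. The optimal coupling for the cost $\psi(z-z')$ is induced by a map $T$. There is a potential
$$u(z)=\min_{z'\in S_-}\{\psi(z-z')-v(z')\},$$
with $v$ continuous, such that for $\mu_+$-almost every $z$ the minimum is attained at $T(z)=z-(\nabla\psi)^{-1}(\nabla u(z))$.

**(iii) Alexandrov's theorem and the area formula** [34, Sec. 5.5]. A locally semiconcave function has a second-order expansion almost everywhere, and its gradient is approximately differentiable almost everywhere, with the Hessian as derivative. If a map $T$ is approximately differentiable at each point of a Borel set $F$, then
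$$\gamma(T(F))\le\int_F\varphi(T(z))\,|\det\nabla T(z)|\,dz,$$
with equality when $T$ is injective on $F$.

*Step 1: Reduction to a matching problem.* Let
$$E=\{(z,z')\in S_+\times S_-:\|z-z'\|_A\le(1+\nu)a\},$$
and let $\omega$ be the value in (i). For every closed $F$, the sets $S_+\cap F$ and $S_-\setminus E[F]$ are $(1+\nu)a$-separated. By (i) and inner regularity, it is enough to prove that $\omega\le4\nu$.

Assume that $\omega>0$, and restrict a maximizing coupling to $E$. Its marginals $\mu_\pm$ have mass $\omega$, are carried by $S_\pm$, and satisfy $\mu_\pm\le\gamma$.

*Step 2: A regular transport map.* Let $b=(1+2\nu)a$. Choose a smooth $\psi\ge0$ with $\nabla^2\psi\succeq I$ and
$$
\max_{\|v\|_A\le(1+\nu)a}\psi(v)\le\tfrac12\inf_{\|v\|_A>b}\psi(v).
$$
For instance, mollify a large multiple of $\max\{0,\|v\|_A-(1+\frac32\nu)a\}$ at scale $\nu a/4$ and add $\|v\|_2^2/2$.

Let $T$ and $u$ be given by (ii). The cost of $T$ is at most the cost of the restricted coupling. By Markov's inequality, $\|T(z)-z\|_A\le b$ on a set of $\mu_+$-measure at least $\omega/2$.

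The potential $u$ is locally semiconcave, because it is a minimum of functions with locally uniformly bounded Hessians. We can therefore choose a Borel set $G\subset S_+$ with $\mu_+(G)\ge\omega/2$ on which $\|T(z)-z\|_A\le b$ and the almost-everywhere statements in (ii) and (iii) hold.

For $z\in G$, let $\Psi=\nabla^2\psi(z-T(z))$. The function $\psi(\cdot-T(z))-u$ has a minimum at $z$, so $\Psi\succeq\nabla^2u(z)$. Hence
$$\nabla T(z)=\Psi^{-1}\big(\Psi-\nabla^2u(z)\big)$$
has real, nonnegative eigenvalues.

*Step 3: Intermediate sets have large measure.* For $0<t<1$, let $T_t(z)=(1-t)z+tT(z)$. We first check that $T_t$ is injective on $G$. Take $z_1,z_2\in G$ and write $d_i=z_i-T(z_i)$. The minimality in (ii) gives
$$
\psi(d_1)+\psi(d_2)\le\psi(z_1-T(z_2))+\psi(z_2-T(z_1)).
$$
If $T_t(z_1)=T_t(z_2)$, the two arguments on the right are $td_1+(1-t)d_2$ and $(1-t)d_1+td_2$. Strict convexity forces $d_1=d_2$, and then $z_1=z_2$.

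Let $q\le\varphi$ be the density of $\mu_+$. For every Borel set $F\subset G$, we have $\mu_+(F)\le\mu_-(T(F))\le\gamma(T(F))$. By (iii), it follows that $q(z)\le\varphi(T(z))\det\nabla T(z)$ almost everywhere on $G$. Now use the log-concavity of $\varphi$, together with $1-t+t\lambda\ge\lambda^t$ for each eigenvalue $\lambda$ of $\nabla T$:
$$
\begin{aligned}
\gamma(T_t(G))&=\int_G\varphi(T_t(z))\det\big((1-t)I+t\nabla T(z)\big)\,dz\\
&\ge\int_G\varphi(z)^{1-t}\big(\varphi(T(z))\det\nabla T(z)\big)^t\,dz\;\ge\;\int_Gq(z)\,dz\;\ge\;\frac\omega2 .
\end{aligned}
$$

*Step 4: Many intermediate sets are disjoint.* Let $z\in G$. Since $T(z)\in S_-$ and $S_+$ is compact, $\operatorname{dist}_A(T(z),S_+)>a$. The triangle inequality gives
$$
tb-2\nu a=a-(1-t)b<\operatorname{dist}_A(T_t(z),S_+)\le tb .
$$
Take $t_i=2\nu ai/b$ for $i=1,\dots,\lceil1/(2\nu)\rceil$. All these values lie in $(0,1)$. On $T_{t_i}(G)$, the distance to $S_+$ belongs to the interval $(2\nu a(i-1),\,2\nu ai]$, so these sets are disjoint. Each has Gaussian measure at least $\omega/2$. Therefore $\frac1{2\nu}\cdot\frac\omega2\le1$, that is, $\omega\le4\nu$. ∎
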